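\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\T}{\mathsf{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ret}{ret}
\DeclareMathOperator*{\avg}{avg}

\title{Entrywise accurate nonnegative low-rank approximation\\ for M-matrix algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the minimal nonnegative solution $X$ of a large M-matrix algebraic Riccati equation $XCX-XD-AX+B=0$ can be compressed without losing the relative accuracy of any entry. Let the coefficient matrix, of order $N$, be a nonsingular or an irreducible singular M-matrix, and let $B$ have nonnegative rank $r$. For $0<\varepsilon\le 1/2$, we prove that there are nonnegative matrices $U$ and $V$ with $\bigO(\sqrt{rN}\log^6(N\kappa/\varepsilon))$ columns such that $|X-UV^{\T}|\le\varepsilon X$ entrywise. Here $\kappa$ is the largest diagonal entry of $A$ and $D$ divided by the larger of their minimal eigenvalues, and it remains finite in the critical case. No symmetry, sparsity or diagonalizability is assumed, and the bound does not depend on how small the entries of $X$ are. The factor $\sqrt{rN}$ is necessary, even for well-conditioned symmetric tridiagonal $A$ and $D$. The proof splits the high powers of a nonnegative matrix with spectral radius at most $1$ and diagonal at least $1/2$, with small relative error in every entry, into a part which is smooth in the exponent and a part of low nonnegative rank. Our results concern the existence of the factors; we do not give a fast algorithm for them.
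\end{abstract}

\section{Introduction}

The subject of this paper is the M-matrix algebraic Riccati equation (MARE)
\begin{equation}\label{eq:mare}
XCX-XD-AX+B=0,\qquad W=\begin{bmatrix}D&-C\\-B&A\end{bmatrix},
\end{equation}
in the unknown $X\in\mathbb{R}^{m\times n}$. The coefficient matrix $W$ has order $N=m+n$ and is assumed throughout to be an M-matrix which is either nonsingular, or singular and irreducible. Such equations arise in transport theory \cite{JL} and for fluid queues \cite{Rogers}. The solution sought is the minimal nonnegative one \cite{Guo}, which we call $X$.

The entries of $X$ may be probabilities of very different magnitudes, and the tiny ones often describe the events of interest. Two lines of research have developed. The first aims at a small relative error in every entry. It includes the perturbation theory in \cite{XXL}, the accurate doubling algorithms in \cite{NP,XL} and the recent software \cite{INP}, all of which treat $X$ as a dense matrix. The second treats large equations with low-rank $B$ and $C$. It keeps the iterates in factored form and truncates the factors \cite{LCKL}. Truncation controls only a norm of the error, so small entries may lose all their digits.

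Guo, Chu and Liang \cite{GCL} joined the two lines in their decoupled doubling algorithm dADDA. Its $k$th iterate is $H_k=\gamma\check U_k(I-Y_kZ_k)^{-1}\check Q_k^{\T}$, a product of three nonnegative matrices which can be evaluated without cancellation. Nothing is truncated, and the width of the factors doubles in every step. This leaves open a question on which any such method depends: does $X$ \emph{have} thin nonnegative factors which are accurate in every entry, and how thin can they be?

The standard low-rank theory does not answer it. The singular value bounds for Sylvester equations in \cite{BT,Grasedyck,Penzl} are normwise, and they require control of the spectra and of the nonnormality of the coefficients. The compression theory for reversible Markov chains in \cite{FL} is normwise as well. Exponential sums for $1/x$ \cite{BM} do give nonnegative factors with small relative errors when the coefficients of a Sylvester equation are diagonal, but this property is lost under a change of basis. For general M-matrix coefficients we know of no earlier bound, sublinear in $N$, on the rank needed for entrywise relative accuracy.

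We answer the question up to a polylogarithmic factor. Let $\tau(\cdot)$ denote the minimal eigenvalue of an M-matrix, and put
\begin{equation}\label{eq:kappa}
\kappa=\frac{\max_i W_{ii}}{\max\{\tau(A),\tau(D)\}}.
\end{equation}
If $B$ has nonnegative rank $r$ and $0<\varepsilon\le1/2$, Theorem~\ref{thm:mare} provides matrices $U,V\ge0$ with
\begin{equation}\label{eq:main}
\bigO\bigl(\sqrt{rN}\,\log^6(N\kappa/\varepsilon)\bigr)\ \text{ columns},\qquad\text{such that}\qquad |X-UV^{\T}|\le\varepsilon X .
\end{equation}
No further structure is required of $A$, $D$ or $C$. Neither the smallest entry of $X$ nor the distance to the critical case appears in the bound. Conversely, there are equations with symmetric tridiagonal $A$ and $D$ and $\kappa\le2$ for which even $\varepsilon=1/2$ requires rank of order $\sqrt{rN}$, although rank $\bigO(r\log(1/\varepsilon))$ suffices in norm.

The proof writes $X$ as a sum of products of matrix powers, and the entries of these powers as sums over paths. If a path often returns to recently visited states, then loops can be inserted into it and deleted from it. The total weight of such paths therefore depends smoothly on their length, and only a few lengths need to be kept. A path which seldom returns is spread over many states, and the weight of such paths can be recovered from a small sample of states. Balancing the two costs gives $\sqrt{rN}$.

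Several familiar ideas enter the argument: loop erasure \cite{Lawler}, local limit theorems obtained from a Bernoulli part \cite{DM}, sampling of terms with bounded relative contribution \cite{LS}, repeated splitting of a minorant \cite{Nummelin} and the aliasing formula for the trapezoidal rule \cite{TW}. The square root was suggested by the theorem of Aldous and Shepp \cite{AS} that an absorption time with $N$ transient states has coefficient of variation at least $N^{-1/2}$.

Section~\ref{ssec:lazy} collects two facts on matrix powers. The two kinds of paths are treated in Sections~\ref{ssec:smooth} and~\ref{ssec:light}, and combined in Section~\ref{ssec:split}. In Section~\ref{ssec:main} we prove \eqref{eq:main}, together with versions for Sylvester equations and for banded MAREs without low-rank blocks. The lower bounds are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

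\subsection*{Notations}
Inequalities and absolute values of matrices are entrywise, and $K(x,y)$ or $K_{xy}$ is an entry of $K$. The spectral radius is $\rho(K)$. For $K\ge0$, the nonnegative rank $\rank_+(K)$ is the least number of columns in a factorization $K=UV^{\T}$ with $U,V\ge0$. An M-matrix has the form $A=sI-K$ with $K\ge0$ and $s\ge\rho(K)$, and $\tau(A)=s-\rho(K)$. Elementary properties of such matrices are taken from \cite{BP}. A \emph{dyadic} number is one of $1,2,4,\dots$. Sequences are indexed by $\mathbb Z$, with $t\mapsto K^t(x,y)$ extended by zero to $t<0$, and $\nabla f(t)=f(t)-f(t-1)$. The constants $c_0,c_1,\dots$ and those hidden in $\bigO(\cdot)$ are absolute.

\section{Low-rank approximation with high accuracy}

\subsection{Lazy matrices and paths}\label{ssec:lazy}

We call $P\in\mathbb R^{m\times m}$ \emph{lazy} if $P\ge\frac12I$ and $\rho(P)\le1$. A \emph{path} of length $t$ is a sequence $\omega=(\omega_0,\dots,\omega_t)$ of states in $\{1,\dots,m\}$. Its weight is $\prod_{u<t}P(\omega_u,\omega_{u+1})$, and $\omega[u,v]$ is its part between the times $u$ and $v$. The \emph{weight matrix} of a set of paths has as its $(x,y)$ entry the total weight of those members which lead from $x$ to $y$. For all paths of length $t$, this matrix is $P^t$. A step with $\omega_u=\omega_{u+1}$ is a \emph{pause}.

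\begin{lemma}\label{lm:erase}
If $K\ge0$ has order $m$ and $\rho(K)\le1$, then $K^t\le\sum_{l<m}\binom tlK^l$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Cut a path at its last visit to the initial state $x_0$, then at its last visit to the next state $x_1$, and so on. This gives a self-avoiding path $(x_0,\dots,x_l)$, with $l<m$, and a closed path at each $x_i$. The lengths of the closed paths add up to $t-l$, which can happen in $\binom tl$ ways. The closed paths of length $s$ at a state $x$ have total weight $K^s(x,x)\le\rho(K^s)\le1$.
\end{proof}

\begin{lemma}\label{lm:pause}
Let $P$ be lazy and let $b\ge100m$ be even. The weight matrix of the paths of length $b$ with fewer than $b/10$ pauses is at most $\frac14P^b$.
\end{lemma}

\begin{proof}
Write $P=\frac12(I+K)$, so that $K\ge0$ and $\rho(K)\le1$. The matrix in question is at most $2^{-b}\sum_{i>0.9b}\binom biK^i$. Applying Lemma~\ref{lm:erase} to $K^{i-b/2}$ gives
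\[
2^{-b}K^i\le\sum_{l<m}\binom bl2^{-b}K^{b/2+l}\le\sum_{l<m}\binom bl\binom b{b/2+l}^{-1}P^b .
\]
The entropy bounds for binomial coefficients yield
\[
\sum_{i>0.9b}\binom bi\le2^{0.47b},\qquad\sum_{l<m}\binom bl\le2^{0.09b},\qquad\binom b{b/2+l}\ge\frac{2^{0.99b}}{b+1}\quad(l<m).
\]
Finally, $(b+1)2^{-0.43b}\le\frac14$ for $b\ge100$.
\end{proof}

\subsection{Recurrent paths are smooth in time}\label{ssec:smooth}

Until the end of Section~\ref{ssec:split}, $P$ is a lazy matrix of order $m$. We fix an integer $d\ge1$, which will bound the binary logarithms of all lengths, and put
\[
M=c_0d,\qquad\Gamma=64d^2M .
\]
The constant $c_0\ge32$ is chosen in Lemma~\ref{lm:poisson}.

An entry of $P^t$ may grow or decay very quickly with $t$, so we need a notion of smoothness which ignores exponential factors. For a nonnegative sequence $f$ and a dyadic $\delta$, define
\[
\langle f\rangle_\delta(t)=\min\Bigl\{f(t),\ \min_{1\le a,b\le\delta}f(t-a)^{\frac b{a+b}}f(t+b)^{\frac a{a+b}}\Bigr\}.
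\]

\begin{lemma}\label{lm:minorant}
\begin{enumerate}
\item[(i)] A number $c\ge0$ satisfies $c\le\langle f\rangle_\delta(t)$ if and only if there is $\zeta>0$ such that $c\zeta^v\le f(t+v)$ for all $|v|\le\delta$.
\item[(ii)] The map $f\mapsto\langle f\rangle_\delta(t)$ is monotone and positively homogeneous, and it is superadditive over sums and integrals.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we may assume that $c$ and all the values $f(t+v)$ are positive. The inequalities then say that $c\le f(t)$ and $(c/f(t-a))^{1/a}\le\zeta\le(f(t+b)/c)^{1/b}$ for all $a,b$. Eliminating $\zeta$ gives the definition. Monotonicity and homogeneity are clear. Each weighted geometric mean is superadditive by H\"older's inequality, and hence so is their minimum.
\end{proof}

Next we count collections of loops. For a vector $a=(a_1,\dots,a_\delta)$ of nonnegative integers, let
\[
|a|=\sum_v v\,a_v,\qquad V_\ell(a)=\sum_{v\le\ell}v^2a_v .
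\]
We call $a$ \emph{rich} if $V_\ell(a)\ge M\ell^2$ for every dyadic $\ell\le\delta$. For $\mu\in[0,\infty)^\delta$, put
\[
g_\mu(j)=\sum_{|a|=j}\ \prod_v\frac{\mu_v^{a_v}}{a_v!},
\]
and let $g^*_\mu(j)$ be the same sum restricted to rich vectors.

\begin{lemma}\label{lm:poisson}
Let $c_1=e^{-8}/8$. If $c_0$ is large enough, then $\langle g_\mu\rangle_\delta(j)\ge c_1g_\mu^*(j)$ for all $\mu$, whenever $j,\delta\le2^d$.
\end{lemma}

\begin{proof}
Assume $g_\mu^*(j)>0$. Then $j>0$ and $\mu\ne0$, so there is $\zeta>0$ with $\sum_vv\mu_v\zeta^v=j$. Let $a$ and $a'$ be independent random vectors, each with independent Poisson entries of means $\mu_v\zeta^v$. Then $\Pr(|a|=i)$ is proportional to $\zeta^ig_\mu(i)$. Put $w=a+a'$ and $s=\frac12V_\delta(w)^{1/2}$. Call $w$ \emph{regular} if it is rich and $\bigl|\frac12|w|-j\bigr|\le3s$.

We first show that
\begin{equation}\label{eq:regular}
\Pr(w\text{ is regular}\mid a)\ge\tfrac12\qquad\text{if $a$ is rich and }|a|=j .
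\end{equation}
Let $\sigma^2=\sum_vv^2\mu_v\zeta^v$. The variable $|a'|$ has mean $j$ and variance $\sigma^2$. The variable $V_\delta(a')$ has mean $\sigma^2$ and variance at most $\delta^2\sigma^2$. By Chebyshev's inequality, with probability at least $\frac12$ we have both
\[
\bigl||a'|-j\bigr|\le2\sigma\qquad\text{and}\qquad V_\delta(a')\ge\sigma^2-2\delta\sigma\ge\tfrac12\sigma^2-2\delta^2 .
\]
Since $V_\delta(a)\ge M\delta^2$, it follows that $4s^2\ge\frac12\sigma^2$ and $\bigl|\frac12|w|-j\bigr|\le\sigma\le3s$. Also $w\ge a$ is rich. This proves \eqref{eq:regular}.

Now condition on a regular $w$. We have $\delta^2\le4s^2/M\le s^2$. Moreover $4s^2\le\delta|w|\le2\delta(j+3s)$, which gives $s\le2^{d+1}$. The entries $a_v$ are conditionally independent and binomial with parameters $(w_v,\frac12)$. Thus $|a|-\frac12|w|$ has the characteristic function
\[
\varphi(\xi)=\prod_v\cos(v\xi/2)^{w_v}.
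\]
For $|y|\le\pi/2$ we have $\max\{0,1-y^4/4\}\le e^{y^2/2}\cos y\le1$. Therefore
\[
0\le e^{-s^2\xi^2/2}-\varphi(\xi)\le\tfrac1{16}\delta^2s^2\xi^4e^{-s^2\xi^2/2}\qquad(|\xi|\le\pi/\delta).
\]
The integral of the right side is $\bigO(\delta^2/s^3)$, and so is the integral of $e^{-s^2\xi^2/2}$ over $|\xi|>\pi/\delta$. If $\pi/\delta<|\xi|\le\pi$, choose a dyadic $\ell<\delta$ with $\pi/(2\ell)<|\xi|\le\pi/\ell$. Then
\[
|\varphi(\xi)|\le e^{-\xi^2V_\ell(w)/8}\le e^{-M/4}.
\]
Fourier inversion now gives, uniformly in $i\in\mathbb Z$,
\[
\sqrt{2\pi}\,s\,\Pr(|a|=i\mid w)=\exp\Bigl(-\frac{(i-|w|/2)^2}{2s^2}\Bigr)+\bigO\bigl(M^{-1}+2^de^{-M/4}\bigr).
\]
Choose $c_0$ so that the error term is at most $e^{-8}/2$ in modulus for every $d\ge1$.

For $|v|\le\delta$ we have $\bigl|j+v-\frac12|w|\bigr|\le4s$, and hence
\[
\Pr(|a|=j+v\mid w)\ge\tfrac14e^{-8}\Pr(|a|=j\mid w).
\]
Summing over the regular $w$ and using \eqref{eq:regular}, we obtain
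\[
\Pr(|a|=j+v)\ge c_1\Pr(|a|=j,\ a\text{ is rich}).
\]
This says that $g_\mu(j+v)\ge c_1g_\mu^*(j)\zeta^{-v}$, and Lemma~\ref{lm:minorant}(i) applies.
\end{proof}

For a path $\omega$ of length $t$, count its returns within $\ell$ steps by
\[
\ret_\ell(\omega)=\#\{(u,v):\ 1\le v\le\ell,\ \ 0\le u\le t-v,\ \ \omega_{u+v}=\omega_u\}.
\]
We call $\omega$ \emph{$\delta$-recurrent} if $\ret_\ell(\omega)\ge\Gamma\ell^2$ for every dyadic $\ell\le\delta$. Extending a path preserves this property. Let $R_t^\delta$ be the weight matrix of the $\delta$-recurrent paths of length $t$. Define also the matrix $S_t^\delta\le P^t$ by
\[
S_t^\delta(x,y)=\langle f_{xy}\rangle_\delta(t),\qquad\text{where }f_{xy}(t)=P^t(x,y).
\]

\begin{theorem}\label{thm:smooth}
If $\delta$ is dyadic and $2\delta\le t\le2^d$, then $S_t^\delta\ge\frac12c_1R_t^\delta$.
\end{theorem}

\begin{proof}
We cut the time axis at random. Put $z_v=1/(16d^2v^2)$ for $2\le v\le\delta$, and $z_1=1-\sum_{v\ge2}z_v\ge\frac12$. Let $\xi_0,\xi_1,\dots$ be independent with $\Pr(\xi_u=v)=z_v$. The time $0$ is a cut, and the cut following a cut $u$ is $u+\xi_u$. The indicator $I_u$ that $u$ is a cut depends only on $\xi_0,\dots,\xi_{u-1}$, and
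\begin{equation}\label{eq:cut}
\Pr(I_u=0)\le\sum_v(v-1)z_v\le\frac1{16d}.
\end{equation}
The part of a path between two consecutive cuts is a \emph{tile}. A tile is a \emph{loop} if it begins and ends in the same state. Let $a_v$ be the number of loops of length $v$.

Fix a $\delta$-recurrent path $\omega$ of length $t$. We claim that
\begin{equation}\label{eq:rich}
\Pr(t\text{ is a cut and }a\text{ is rich})\ge\tfrac12 .
\end{equation}
For a dyadic $\ell\le\delta$ and $0\le u<t$, let $Y_u=\xi_u^2$ if $\xi_u\le\min\{\ell,t-u\}$ and $\omega_{u+\xi_u}=\omega_u$, and let $Y_u=0$ otherwise. Then
\[
\beta:=\sum_u\Ex Y_u\ge\frac{\ret_\ell(\omega)}{16d^2}\ge4M\ell^2,
\]
and
\[
V_\ell(a)=\sum_uI_uY_u=\beta-\sum_u(1-I_u)\Ex Y_u+\sum_uI_u(Y_u-\Ex Y_u).
\]
By \eqref{eq:cut} and Markov's inequality, $\sum_u(1-I_u)\Ex Y_u$ exceeds $\beta/2$ with probability at most $1/(8d)$. The last sum consists of martingale differences, and its variance is at most $\sum_u\Ex Y_u^2\le\ell^2\beta$. It is therefore below $-\beta/4$ with probability at most $4/M\le1/(8d)$. Outside these two events, $V_\ell(a)\ge\beta/4\ge M\ell^2$. There are at most $d$ values of $\ell$, so \eqref{eq:rich} follows, using \eqref{eq:cut} once more at $u=t$.

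A \emph{tiled path} is a path together with a division into tiles of lengths at most $\delta$. Its weight is the weight of the path, multiplied by $z_v$ for each tile of length $v$. The tiled paths of length $t'$ from $x$ to $y$ have total weight $\Pr(I_{t'}=1)P^{t'}(x,y)\le P^{t'}(x,y)$.

Deleting all loops from a tiled path leaves its \emph{skeleton} $\sigma$, a tiled path without loops. Let $\sigma$ have length $t_\sigma$ and weight $w_\sigma$, and let $s_0=x,s_1,\dots,s_q=y$ be its states at the cuts. Every tiled path with this skeleton is obtained exactly once by inserting a finite sequence of loops at each of these $q+1$ positions. Mark each loop of length $v$ by a formal variable $\chi_v$. The generating function of these tiled paths is
\[
w_\sigma\prod_{i=0}^q\Bigl(1-\sum_vz_vP^v(s_i,s_i)\chi_v\Bigr)^{-1}
=w_\sigma\,\Ex\exp\Bigl(\sum_v\mu^\sigma_v\chi_v\Bigr),
\qquad\mu_v^\sigma=z_v\sum_{i=0}^q\eta_iP^v(s_i,s_i),
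\]
where $\eta_0,\dots,\eta_q$ are independent exponential variables of mean $1$. Comparing coefficients, we find for every $t'$ that
\[
P^{t'}(x,y)\ge\sum_{\sigma:\,t_\sigma\le t}w_\sigma\,\Ex\,g_{\mu^\sigma}(t'-t_\sigma).
\]
Lemmas~\ref{lm:minorant}(ii) and~\ref{lm:poisson} give
\[
S_t^\delta(x,y)\ge c_1\sum_{\sigma:\,t_\sigma\le t}w_\sigma\,\Ex\,g^*_{\mu^\sigma}(t-t_\sigma).
\]
The last sum is the weight of all tiled paths of length $t$ from $x$ to $y$ for which $a$ is rich. By \eqref{eq:rich}, it is at least $\frac12R_t^\delta(x,y)$.
\end{proof}

\subsection{Light paths and sampling of states}\label{ssec:light}

In this subsection $0<\theta\le1$, and $\delta\ge2$ and $h$ are dyadic numbers with
\begin{equation}\label{eq:h}
400m\le h\le2^d,\qquad100\,\Gamma\delta\le\theta h .
\end{equation}
The letter $\ell$ ranges over dyadic numbers, and $\avg_u$ is the average over $\mathcal I=\{h/4,\dots,h/2-1\}$. A path of length $2\ell$ is \emph{light} if it visits its initial state at most $2\theta\ell$ times, counting the visit at time $0$. Let $K_\ell\le P^{2\ell}$ be the weight matrix of these paths.

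The next lemma says that a fixed fraction of every entry of $P^h$ is either smooth at the scale $\delta$, or both smooth and light at some smaller scale.

\begin{lemma}\label{lm:cover}
With $c_2=c_1^2/16$,
\[
\avg_u\Bigl(S_u^\delta S_{h-u}^\delta+\sum_{\ell<\delta}S_u^\ell K_\ell S_{h-u-2\ell}^\ell\Bigr)\ge c_2P^h .
\]
\end{lemma}

\begin{proof}
Consider the paths of length $h$ with at least $h/40$ pauses in each of their first and last quarters. By Lemma~\ref{lm:pause}, their weight matrix is at least $\frac12P^h$. Fix such a path $\omega$.

For $u\in\mathcal I$, the two pieces $\omega[0,u]$ and $\omega[u+2\delta,h]$ contain the first and the last quarter, respectively. Both are $1$-recurrent, because $h/40\ge\Gamma$. Let $\ell(u)$ be the largest dyadic $\ell\le\delta$ for which both are $\ell$-recurrent. Call $u$ \emph{bad} if $\ell(u)<\delta$ and $\omega[u,u+2\ell(u)]$ is not light.

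We count the bad $u$ with a given value $\ell(u)=\ell<\delta$. For each of them, one of the two pieces has $\ret_{2\ell}<4\Gamma\ell^2$. Counting the pauses in that piece, we get
\[
h/40<4\Gamma\ell^2\le2\Gamma\delta\ell\le\theta\ell h/50,
\]
so that $\theta\ell\ge1$. After a bad time $u$, the path therefore returns to $\omega_u$ more than $2\theta\ell-1\ge\theta\ell$ times within $2\ell$ steps.

Among these bad times, take those for which the first piece has $\ret_{2\ell}<4\Gamma\ell^2$, and let $u_1$ be the largest. Each of them with $u\le u_1-2\delta$ contributes at least $\theta\ell$ pairs to $\ret_{2\ell}(\omega[0,u_1])$. Hence there are at most $2\delta+4\Gamma\ell/\theta$ of them. For the remaining bad times, let $u_2$ be the smallest. Each of them with $u\ge u_2+2\delta$ contributes at least $\theta\ell$ pairs to $\ret_{2\ell}(\omega[u_2+2\delta,h])$, which gives the same bound. Summing over $\ell$, the number of bad times is at most
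\[
4d\delta+8\Gamma\delta/\theta\le12\Gamma\delta/\theta\le h/8=|\mathcal I|/2 .
\]

If $u$ is not bad, then $\omega$ is counted in $R_u^\delta R_{h-u}^\delta$ when $\ell(u)=\delta$, and in $R_u^\ell K_\ell R_{h-u-2\ell}^\ell$ when $\ell(u)=\ell<\delta$. Thus
\[
\avg_u\Bigl(R_u^\delta R_{h-u}^\delta+\sum_{\ell<\delta}R_u^\ell K_\ell R_{h-u-2\ell}^\ell\Bigr)\ge\tfrac14P^h .
\]
All the subscripts of $R$ lie between $h/4\ge2\delta$ and $2^d$, so Theorem~\ref{thm:smooth} completes the proof.
\end{proof}

In the terms with $\ell<\delta$, no single intermediate state contributes much to any entry.

\begin{lemma}\label{lm:atom}
For $\ell<\delta$, $u\in\mathcal I$ and all states $x,s,y$,
\[
S_u^\ell(x,s)\,\bigl(K_\ell S^\ell_{h-u-2\ell}\bigr)(s,y)\le\theta P^h(x,y).
\]
\end{lemma}

\begin{proof}
Denote the left side by $p$, and consider
\[
\Sigma=\sum_{|v|\le\ell}P^{u+v}(x,s)\,\bigl(K_\ell P^{h-u-2\ell-v}\bigr)(s,y).
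\]
This sum counts a path of length $h$ once for each $v$ such that $\omega_{u+v}=s$ and $\omega[u+v,u+v+2\ell]$ is light. The light piece belonging to the smallest such $v$ contains all the visits belonging to the others. Hence $\Sigma\le2\theta\ell\,P^h(x,y)$.

On the other hand, Lemma~\ref{lm:minorant} applied to both factors gives a number $\zeta>0$ with $\Sigma\ge p\sum_{|v|\le\ell}\zeta^v\ge(2\ell+1)p$.
\end{proof}

\begin{lemma}\label{lm:sample}
Let $\eta=c_2/(4d)$. There is a matrix $L$ with $0\le L\le2P^h$ such that
\[
\rank_+(L)=\bigO\bigl(d^2(1+\theta m)\bigr),\qquad L+\avg_uS_u^\delta S_{h-u}^\delta\ge\eta P^h .
\]
\end{lemma}

\begin{proof}
Choose a dyadic $\ell<\delta$, a time $u\in\mathcal I$ and a state $s$, uniformly and independently. With $e_s$ the $s$th unit vector, form the nonnegative matrix
\[
Y=m\,(S_u^\ell e_s)\,(e_s^{\T}K_\ell S^\ell_{h-u-2\ell}),
\]
of rank at most one. Then $\Ex Y\le P^h$, and $Y\le\theta mP^h$ by Lemma~\ref{lm:atom}. Let $L$ be the mean of $q=\lceil5\theta m\eta^{-1}\ln(4m^2)\rceil$ independent copies of $Y$.

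By Bernstein's inequality, the mean of $q$ independent copies of a variable in $[0,a]$ with expectation $\mu$ deviates from $\mu$ by more than $z$ with probability at most $2\exp(-qz^2/(2a\mu+2az/3))$. For $z\ge\mu/2$ this is at most $2\exp(-qz/(5a))$. Hence each entry violates
\[
|L-\Ex Y|\le\tfrac12\Ex Y+\eta P^h
\]
with probability at most $1/(2m^2)$. Fix an outcome for which no entry does. Then $L\le2P^h$. There are at most $d$ values of $\ell$, so Lemma~\ref{lm:cover} gives
\[
L+\avg_uS_u^\delta S_{h-u}^\delta\ge\frac1{2d}\Bigl(d\,\Ex Y+\avg_uS_u^\delta S_{h-u}^\delta\Bigr)-\eta P^h\ge\eta P^h .\qedhere
\]
\end{proof}

\subsection{Splitting of matrix powers}\label{ssec:split}

So far we have captured only a fraction $\eta$ of each entry. Repeating the construction on consecutive time intervals makes the remainder exponentially small.

Let $\phi$ be a symmetric probability distribution on $\{-\delta,\dots,\delta\}$. A \emph{$\phi$-bump under} a nonnegative sequence $f$ is a sequence of the form
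\[
t\mapsto c\,\zeta^t\phi(t-t_0),\qquad\text{where } c\ge0,\ \ \zeta>0\ \text{ and }\ c\,\zeta^t\le f(t)\text{ for }|t-t_0|\le\delta .
\]

\begin{theorem}\label{thm:split}
There is a constant $c_3\ge2$ with the following property. Let $P$ be lazy of order $m$, let $0<\theta\le1$, let $\delta\ge2$ be dyadic, and let $\phi$ be as above. Suppose that the integer $T$ satisfies
\begin{equation}\label{eq:T}
c_3d^2m\le T\le2^d/5,\qquad c_3d^5\delta\le\theta T .
\end{equation}
Then there is a matrix $U\ge0$ with $\bigO(d^4(1+\theta m))$ columns such that
\[
P^t=\mathcal G_t+\mathcal L_t+\mathcal E_t\qquad(T\le t\le4T),
\]
where
\begin{enumerate}
\item[(i)] on this range, each sequence $t\mapsto\mathcal G_t(x,y)$ is a sum of at most $2^{4d}$ $\phi$-bumps under the sequence $t\mapsto P^t(x,y)$;
\item[(ii)] $\mathcal L_t=UV_t^{\T}$ for some $V_t\ge0$; and
\item[(iii)] $0\le\mathcal E_t\le2^{-d}P^t$.
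\end{enumerate}
\end{theorem}

\begin{proof}
Let $J=\lceil3d/\eta\rceil=\bigO(d^2)$, and let $h$ be the largest dyadic number not exceeding $T/J$. Since $\Gamma=\bigO(d^3)$, \eqref{eq:T} implies \eqref{eq:h} when $c_3$ is large enough. Take $L$ from Lemma~\ref{lm:sample}.

By Lemma~\ref{lm:minorant}(i), for $u\in\mathcal I$ there are numbers $\zeta_u(x,y)>0$ such that
\[
S_{u,v}(x,y):=S_u^\delta(x,y)\,\zeta_u(x,y)^v\le P^{u+v}(x,y)\qquad(|v|\le\delta).
\]
For $t\ge h$ define
\[
G_t=\avg_u\sum_v\phi(v)\,S_{u,v}P^{t-u-v}.
\]
Then $G_t=G_hP^{t-h}$ and $0\le G_h\le P^h$. Now bound each entry of $P^{h-u-v}$ from below by Lemma~\ref{lm:minorant}(i). By the symmetry of $\phi$, we have $\sum_v\phi(v)\zeta^v\ge1$ for all $\zeta>0$. It follows that $G_h\ge\avg_uS_u^\delta S_{h-u}^\delta$. Lemma~\ref{lm:sample} therefore shows that
\[
E:=P^h-\tfrac13(G_h+L)\qquad\text{satisfies}\qquad0\le E\le(1-\eta/3)P^h .
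\]

For $t\ge h$ we have $P^t=\frac13G_t+\frac13LP^{t-h}+EP^{t-h}$. Applying this identity $J$ times gives, for $t\ge T$,
\[
P^t=\frac13\sum_{j<J}E^jG_{t-jh}+\frac13\sum_{j<J}E^jLP^{t-(j+1)h}+E^JP^{t-Jh}.
\]
Let $\mathcal G_t$, $\mathcal L_t$ and $\mathcal E_t$ be these three terms. Property (iii) holds because $(1-\eta/3)^J\le e^{-d}$. If $U_0$ is the left factor in a minimal nonnegative factorization of $L$, then (ii) holds with $U=[U_0,EU_0,\dots,E^{J-1}U_0]$.

For $T\le t\le4T$, the entry $\mathcal G_t(x,y)$ is the sum of the terms
\[
\frac1{3|\mathcal I|}\,E^j(x,x')\,S_u^\delta(x',y')\,\zeta_u(x',y')^{t-t_0}\,P^i(y',y)\;\phi(t-t_0),\qquad t_0=jh+u+i,
\]
over $j<J$, $u\in\mathcal I$, $0\le i\le4T$ and all states $x',y'$. For $|t-t_0|\le\delta$, the factor in front of $\phi$ is at most
\[
P^{jh}(x,x')\,P^{u+t-t_0}(x',y')\,P^i(y',y)\le P^t(x,y).
\]
So each term is a bump under $P^t(x,y)$. Their number is at most $Jh\,m^2(4T+1)\le2^{4d}$, which proves (i).
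\end{proof}

\subsection{Approximation for Sylvester equations and MAREs}\label{ssec:main}

We now choose $\phi$ so that a product of two bumps can be summed from a few of its values. Put $k=11d$. For a dyadic $\delta\ge32k$, let $\phi_\delta$ be the $k$-fold convolution of the uniform distribution on $\{-a,\dots,a\}$, where $a=\lfloor\delta/(2k)\rfloor$. It is symmetric and supported in $[-\delta/2,\delta/2]$, and
\[
\|\nabla^j\phi_\delta\|_1\le\Bigl(\frac2{2a+1}\Bigr)^j\le\Bigl(\frac{4k}\delta\Bigr)^j\qquad(0\le j\le k).
\]
Call a sequence $\psi$ \emph{$\nu$-smooth} if $|\nabla^j\psi|\le\nu^j$ for $0\le j\le k$. Then $\phi_\delta$ is $(4k/\delta)$-smooth, and so is its convolution with any indicator sequence. By the discrete Leibniz rule, the product of a $\nu$-smooth and a $\nu'$-smooth sequence is $(\nu+\nu')$-smooth.

\begin{lemma}\label{lm:quad}
Let $b$ and $b'$ be $\phi_\delta$-bumps under $f$ and $f'$, let $\chi$ be $(8k/\delta)$-smooth, and let $\Delta=\lfloor\delta/(32k)\rfloor$. Then
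\[
\Bigl|\Delta\sum_{t\in\Delta\mathbb Z}(\chi bb')(t)-\sum_{t\in\mathbb Z}(\chi bb')(t)\Bigr|\le2^{-k}\Delta\sum_{t\in\mathbb Z}f(t)f'(t).
\]
\end{lemma}

\begin{proof}
Write $(\chi bb')(t)=c\,\zeta^t\psi(t)$, where $\psi(t)=\chi(t)\phi_\delta(t-t_0)\phi_\delta(t-t_0')$ is $(16k/\delta)$-smooth. The difference to be estimated equals
\[
\sum_{l=1}^{\Delta-1}c\sum_t\psi(t)z_l^t=\sum_{l=1}^{\Delta-1}\frac c{(1-z_l)^k}\sum_t\nabla^k\psi(t)\,z_l^t,\qquad z_l=\zeta e^{2\pi\mathrm il/\Delta}.
\]
The ray through $z_l$ makes an angle of at least $2\pi/\Delta$ with the positive axis. Hence $|1-z_l|\ge1/\Delta$, whatever the value of $\zeta$. The support of $\nabla^k\psi$ lies within distance $\delta$ of both $t_0$ and $t_0'$, so $c\,\zeta^t\le f(t)f'(t)$ on it. The claim follows from $16k\Delta/\delta\le\frac12$.
\end{proof}

The next theorem approximates the inverse of the Sylvester operator for all nonnegative right-hand sides at once.

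\begin{theorem}\label{thm:sylv}
Let $A\in\mathbb R^{m\times m}$ and $D\in\mathbb R^{n\times n}$ be M-matrices with $\tau(A)+\tau(D)>0$. Let $\Lambda$ be their largest diagonal entry, and let $\kappa\ge1$ satisfy $\Lambda\le\kappa(\tau(A)+\tau(D))$. Let $0<\varepsilon\le\frac12$, $N=m+n$ and $\lambda=\ln(N\kappa/\varepsilon)$.
\begin{enumerate}
\item[(i)] For each $\theta\in[1/N,1]$ there are matrices $U,V\ge0$ with $\bigO(\theta N\lambda^5)$ columns, and $\bigO(\lambda^7/\theta)$ pairs of matrices $\Phi_i,\Psi_i\ge0$, with the following property. For every $F\ge0$ there are $U_F,V_F\ge0$ such that the solution of $AX+XD=F$ satisfies
\[
|X-\widetilde X|\le\varepsilon X,\qquad\text{where }\ \widetilde X=UV_F^{\T}+U_FV^{\T}+\sum_i\Phi_iF\Psi_i .
\]
\item[(ii)] If $F\ge0$ and $\rank_+(F)\le r$, with $r\ge1$, then some $\widetilde X$ with $|X-\widetilde X|\le\varepsilon X$ has $\rank_+(\widetilde X)=\bigO(\sqrt{rN}\lambda^6)$. The same holds with $\rank$ in place of $\rank_+$ in both hypothesis and conclusion.
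\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Omega$ be the smallest dyadic number exceeding both $N\kappa/\varepsilon$ and a sufficiently large absolute constant. Put $d=14\log_2\Omega=\bigO(\lambda)$ and $\alpha=\Omega^{-4}/\Lambda$. We use the Cayley transforms on which the dADDA is built:
\[
P=(I+\alpha A)^{-1}(I-\alpha A),\qquad Q=(I-\alpha D)(I+\alpha D)^{-1}.
\]
Since $(I+\alpha A)^{-1}\ge(1+\alpha\Lambda)^{-1}I$ and $I-\alpha A\ge(1-\alpha\Lambda)I$, we have $P\ge(1-2\Omega^{-4})I$. The two factors commute, so
\[
\rho(P)\le\frac{1-\alpha\tau(A)}{1+\alpha\tau(A)}\le e^{-2\alpha\tau(A)} .
\]
The same reasoning applies to $Q$. Thus $P$ and $Q$ are lazy, and $\rho(P)\rho(Q)\le\exp(-2\Omega^{-5})$. The Sylvester equation is equivalent to $X=PXQ+F_0$, and hence
\begin{equation}\label{eq:series}
X=\sum_{t\ge0}X_t,\qquad X_t=P^tF_0Q^t,\qquad F_0=2\alpha(I+\alpha A)^{-1}F(I+\alpha D)^{-1}\ge0 .
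\end{equation}

We first discard the two ends of this series. From $X_{t+1}\ge(1-4\Omega^{-4})X_t$ we get $X_t\le4\Omega^{-4}X$, so that
\begin{equation}\label{eq:head}
\sum_{t<2\Omega^2}X_t\le8\Omega^{-2}X .
\end{equation}
Next apply Lemma~\ref{lm:erase} to $P/\rho(P)$. Since $\rho(P)\ge\frac12$ and $P^l\le2^{N-l}P^N$ for $l\le N$, it gives $P^t\le\rho(P)^t(2t+2)^NP^N$, and likewise for $Q$. For $t\ge\Omega^{13}$ we deduce
\[
X_t\le(2t+2)^{2N}e^{-2t/\Omega^5}X_N\le e^{4\Omega\sqrt t-2t/\Omega^5}X\le e^{-t/\Omega^5}X .
\]
Therefore
\begin{equation}\label{eq:tail}
\sum_{t\ge\Omega^{13}}X_t\le\Omega^{-2}X .
\end{equation}

We cover the remaining terms by a smooth partition of unity. Let $\gamma$ be the largest number of the form $2^{-j}$ not exceeding $\theta/(c_3d^5)$. For dyadic $T\ge\Omega^2$, put $\delta_T=\gamma T$ and $\Delta_T=\lfloor\delta_T/(32k)\rfloor$. As $\Omega$ is large and $\theta\ge1/\Omega$, we have $\delta_T\ge32k$. Let $\Theta_T$ be the convolution of $\phi_{\delta_T}$ with the indicator of $\{t\ge3T/2\}$. It equals $0$ for $t\le T$ and $1$ for $t\ge2T$. The sequence
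\[
\chi_T=\Theta_T-\Theta_{2T}=\Theta_T(1-\Theta_{2T})
\]
is nonnegative, supported in $[T,4T]$ and $(8k/\delta_T)$-smooth. From now on $T$ runs over the dyadic numbers in $[\Omega^2,\Omega^{13}]$, of which there are at most $d$. The sum $\sum_T\chi_T$ takes values in $[0,1]$, and it equals $1$ on $[2\Omega^2,2\Omega^{13}]$.

Each such $T$ satisfies \eqref{eq:T} with $\delta=\delta_T$, for both orders $m$ and $n$. Apply Theorem~\ref{thm:split} with $\phi=\phi_{\delta_T}$ to $P$ and to $Q^{\T}$, and transpose the second result. Suppressing the dependence on $T$, we obtain
\[
P^t=\mathcal G_t+\mathcal L_t+\mathcal E_t,\qquad Q^t=\mathcal G'_t+\mathcal L'_t+\mathcal E'_t\qquad(T\le t\le4T).
\]
Define
\begin{equation}\label{eq:approx}
\widetilde X=\sum_T\Bigl(\sum_t\chi_T(t)\,\mathcal L_tF_0Q^t+\sum_t\chi_T(t)\,\mathcal G_tF_0\mathcal L_t'
+\Delta_T\sum_{t\in\Delta_T\mathbb Z}\chi_T(t)\,\mathcal G_tF_0\mathcal G_t'\Bigr).
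\end{equation}

This differs from $\sum_T\sum_t\chi_T(t)X_t$ in two ways. First, we have omitted from $X_t$ the part
\[
0\le\mathcal E_tF_0Q^t+\mathcal G_tF_0\mathcal E_t'\le2^{1-d}X_t .
\]
Second, the last sum in \eqref{eq:approx} uses only the multiples of $\Delta_T$. Each product $\mathcal G_t(i,x)\mathcal G'_t(y,j)$ is a sum of at most $2^{8d}$ products of two bumps. By Lemma~\ref{lm:quad}, the resulting error in the $(i,j)$ entry, for one value of $T$, is at most
\[
2^{8d}\,2^{-k}\Delta_T\sum_{x,y}F_0(x,y)\sum_{t\ge0}P^t(i,x)Q^t(y,j)\le2^{-2d}X(i,j).
\]
Together with \eqref{eq:head} and \eqref{eq:tail}, this gives
\[
|X-\widetilde X|\le(9\Omega^{-2}+3\cdot2^{-d})X\le\Omega^{-1}X\le\varepsilon X .
\]

It remains to count the terms. By Theorem~\ref{thm:split}(ii), the first sums in \eqref{eq:approx} add up to $UV_F^{\T}$ and the second sums to $U_FV^{\T}$. Here $U$ and $V$ do not depend on $F$, and they have $d\cdot\bigO(d^4\theta N)$ columns. The third sum has at most $4T/\Delta_T=\bigO(d^6/\theta)$ nonzero terms for each $T$. By \eqref{eq:series}, each has the form $\Phi F\Psi$, with $\Phi,\Psi\ge0$ independent of $F$. This proves (i).

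In (ii), the matrix from (i) has nonnegative rank, or rank, $\bigO(\theta N\lambda^5+r\lambda^7/\theta)$. Take $\theta=\lambda\sqrt{r/N}$ if this is at most $1$. Otherwise $N<\lambda\sqrt{rN}$, and we take $\widetilde X=X$.
\end{proof}

We return to \eqref{eq:mare}. The proper principal submatrices $A$ and $D$ of $W$ are nonsingular M-matrices, so the number $\kappa$ in \eqref{eq:kappa} is finite, and it is at least $1$. We also use the following known result \cite{Guo,GH}: under our assumption on $W$, the minimal nonnegative solution $X$ exists, and $A-XC$ and $D-CX$ are M-matrices, possibly singular.

\begin{theorem}\label{thm:mare}
Let $W$ in \eqref{eq:mare} be a nonsingular or an irreducible singular M-matrix of order $N$, let $\kappa$ be given by \eqref{eq:kappa}, and let $0<\varepsilon\le\frac12$. If $\rank_+(B)\le r$, with $r\ge1$, then there are $U,V\ge0$ with
\[
\bigO\bigl(\sqrt{rN}\,\log^6(N\kappa/\varepsilon)\bigr)
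\]
columns such that $|X-UV^{\T}|\le\varepsilon X$. If only $\rank(B)\le r$, the same holds with real factors $U$ and $V$.
\end{theorem}

\begin{proof}
The solution satisfies both
\[
AX+X(D-CX)=B\qquad\text{and}\qquad(A-XC)X+XD=B .
\]
All four coefficients are M-matrices whose diagonal entries are at most $\max_iW_{ii}$. Apply Theorem~\ref{thm:sylv}(ii) to the first equation if $\tau(A)\ge\tau(D)$, and to the second otherwise.
\end{proof}

\begin{remark}
The approximation has the same zero pattern as $X$, and it gives every entry of $Xv$ with relative error at most $\varepsilon$ for every $v\ge0$. It also has relative error at most $\varepsilon$ in the spectral and Frobenius norms, for every submatrix and under every positive diagonal scaling. Exchanging the roles of the blocks gives the same theorem for the dual equation, with $C$ in place of $B$.
\end{remark}

Theorem~\ref{thm:sylv} is also useful when no block of $W$ has low rank. We combine it with the divide-and-conquer scheme of \cite{KKM,KMR}, whose corrections turn out to be nonnegative in our setting.

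\begin{corollary}\label{cor:banded}
Let $m=n$, let $W$ be a nonsingular M-matrix, and suppose that the $(i,j)$ entries of $A,B,C,D$ vanish for $|i-j|>w$, where $w\ge1$. Put $\kappa_W=\max_iW_{ii}/\tau(W)$, and let $0<\varepsilon\le\frac12$. Then there are $U,V\ge0$ with $\bigO(\sqrt w\,n^{3/2}\log^6(n\kappa_W/\varepsilon))$ nonzero entries such that $|X-UV^{\T}|\le\varepsilon X$.
\end{corollary}

\begin{proof}
For $\Lambda\ge\max_iW_{ii}$, the iteration
\[
X\leftarrow\frac1{2\Lambda}\bigl(XCX+X(\Lambda I-D)+(\Lambda I-A)X+B\bigr),
\]
started from $0$, is increasing and is bounded by every nonnegative solution. It therefore converges to the minimal one. In particular, decreasing $W$ increases $X$.

For $0\le s<\tau(W)$, let $X^{(s)}\ge X$ be the minimal solution for $W-sI$. Then $D-sI-CX$ has nonpositive off-diagonal entries and dominates the M-matrix $D-sI-CX^{(s)}$, so it is an M-matrix. Hence $\tau(D-CX)\ge\tau(W)$.

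Split $\{1,\dots,n\}$ into two consecutive halves. Let $W_0\ge W$ be obtained by deleting, in each of the four blocks, the entries which couple the halves. Then $W_0-W$ has at most $4w$ nonzero rows. The minimal solution for $W_0$ is $X_0=\diag(X_1,X_2)\le X$, where $X_1$ and $X_2$ solve the two smaller MAREs. Subtracting the equations shows that $Z=X-X_0$ satisfies
\[
(A-X_0C)Z+Z(D-CX)=\begin{bmatrix}X_0&I\end{bmatrix}(W_0-W)\begin{bmatrix}I\\X_0\end{bmatrix}.
\]
The right side has nonnegative rank at most $4w$, and $A-X_0C\ge A-XC$ is an M-matrix. Theorem~\ref{thm:sylv}(ii) approximates $Z$ with relative error $\varepsilon$ by nonnegative factors with $\bigO(\sqrt{wn}\log^6(n\kappa_W/\varepsilon))$ columns.

Treat $X_1$ and $X_2$ recursively, down to order one. Their coefficient matrices are principal submatrices of $W$, so $\kappa_W$ does not increase. All the pieces are nonnegative, so their relative errors do not accumulate. The bound on the number of entries follows from $\sum_{j\ge0}2^j(n/2^j)^{3/2}=\bigO(n^{3/2})$.
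\end{proof}

\section{Examples}\label{sec:examples}

Two families of equations show that neither the factor $\sqrt{rN}$ nor the dependence on $\kappa$ can be removed from Theorem~\ref{thm:mare}, even if factors of arbitrary sign are allowed. We use the standard inequality
\begin{equation}\label{eq:trace}
\rank(K)\ge(\tr K)^2/\|K\|_F^2
\end{equation}
(compare \cite{Alon}). It holds for every nonzero square matrix $K$, because $|\tr K|$ is at most the sum of the singular values. Note that positive diagonal scalings change neither ranks nor entrywise relative errors.

\begin{example}[Symmetric tridiagonal coefficients]\label{eg:tri}
Let $r,\nu\ge1$ and $m=n=r\nu$. We construct an MARE in which $A=D$ is symmetric and tridiagonal, $B=C$ is diagonal of rank $r$, the spectrum of the symmetric matrix $W$ lies in $[\frac12,\frac32]$ and $\kappa\le2$, such that
\begin{equation}\label{eq:lower}
|X-\widetilde X|\le\tfrac12X\qquad\text{implies}\qquad\rank(\widetilde X)\ge\sqrt{rn}/432 .
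\end{equation}

First let $r=1$, and number the rows and columns by $0,\dots,\nu-1$. For $0<\eta\le\frac14$, take
\[
A=D=\operatorname{tridiag}(-\eta,1,-\eta),\qquad B=C=\eta\,e_0e_0^{\T}.
\]
Then $(I-W)/\eta$ is the adjacency matrix of a path, which gives the claims on the spectrum and on $\kappa$. In the scaled unknowns $x_{ij}=2\eta^{-(i+j+1)}X_{ij}$, equation \eqref{eq:mare} reads
\[
x_{ij}=(e_0e_0^{\T})_{ij}+\tfrac12(x_{i-1,j}+x_{i,j-1})+\tfrac12\eta^2(x_{i+1,j}+x_{i,j+1})+\tfrac14\eta^2x_{i0}x_{0j},
\]
where terms with an index out of range are omitted. For $\eta=0$ this is a unit triangular linear system. Its solution is the scaled Pascal matrix
\[
\Pi_{ij}=\binom{i+j}i2^{-i-j}.
\]
For small $\eta>0$, the implicit function theorem gives a positive solution below $2\Pi$. By induction on $i+j$, every nonnegative solution is at least $\Pi$. We fix such an $\eta$, so that the scaled minimal solution lies between $\Pi$ and $2\Pi$. The correspondingly scaled $\widetilde X$ lies between $\frac12\Pi$ and $3\Pi$.

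From $\frac12(i+1)^{-1/2}\le\binom{2i}i4^{-i}\le(i+1)^{-1/2}$ and Vandermonde's identity, we get
\[
\tr\Pi\ge\tfrac12\sqrt\nu,\qquad\|\Pi\|_F^2\le\sum_{l=0}^{2\nu-2}\binom{2l}l4^{-l}\le3\sqrt\nu .
\]
Now \eqref{eq:trace} gives $\rank(\widetilde X)\ge(\nu/16)/(27\sqrt\nu)=\sqrt\nu/432$. For general $r$, take the direct sum of $r$ copies. Then $X$, and hence $\widetilde X$, is block diagonal. The ranks of the blocks add up, which proves \eqref{eq:lower}.

These equations are easy to compress in norm. Indeed, $AX+XA=B+XCX$ has rank at most $2r$. Use the series \eqref{eq:series} for this Sylvester equation with $\alpha=1$, for which $\|P\|_2\le\frac13$. The sum of its first $q$ terms has rank at most $2rq$, and its error $P^qXP^q$ has norm at most $9^{-q}\|X\|_2$. So the square root in \eqref{eq:lower} is caused by the demand for entrywise accuracy alone. In particular, the width of an entrywise accurate iterate of the dADDA, or of any other low-rank method, cannot be bounded independently of $n$ for banded coefficients.
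\end{example}

\begin{example}[Widely separated rates]\label{eg:cauchy}
Let $A=D=\diag(1,4,\dots,4^{n-1})$, let $B$ be the matrix of all ones, and let $C=0$. Then $r=1$, $\kappa=4^{n-1}$ and $X_{ij}=1/(4^i+4^j)$ for $0\le i,j<n$. The scaled matrix $(2^{i+j}X_{ij})$ has diagonal entries $\frac12$ and off-diagonal entries at most $2^{-|i-j|}$. Its squared Frobenius norm is therefore at most $n$. By \eqref{eq:trace}, $|X-\widetilde X|\le\frac12X$ implies
\[
\rank(\widetilde X)\ge\frac{(n/4)^2}{9n/4}=\frac n{36}.
\]
Thus no bound sublinear in $N$ can be independent of $\kappa$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Low rank, nonnegative factors and entrywise relative accuracy, which the dADDA of \cite{GCL} sets out to combine, are compatible for general MAREs whose constant term has low nonnegative rank. In the worst case the required rank is $\sqrt{rN}$, up to a power of $\log(N\kappa/\varepsilon)$. The upper bound includes the critical case. It extends to M-matrix Sylvester equations, and it gives nonnegative representations with about $n^{3/2}$ entries for nonsingular MAREs of fixed bandwidth. All these results follow from the splitting of matrix powers in Theorem~\ref{thm:split}.

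The bounds are asymptotic, and we have not optimized the constants or the exponent $6$. Our construction uses dense matrix powers and, for the MARE, a coefficient which involves $X$ itself. Whether factors of this size can be computed without cancellation, in time nearly proportional to their size when $A$ and $D$ are banded, remains open.

\end{document}
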